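\documentclass[a4paper,11pt]{article}

\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\newcommand{\A}{\mathcal{A}}
\newcommand{\R}{\mathcal{R}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\PREF}{\mathrm{PREF}}
\newcommand{\NAIV}{\mathrm{NAIV}}
\newcommand{\ADM}{\mathrm{ADM}}
\newcommand{\STB}{\mathrm{STB}}
\newcommand{\IRR}{\mathrm{IRR}}
\newcommand{\NOR}{\mathrm{NOR}}

\title{On the size of bijections between preferred extensions\\ and naive sets}
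\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Elaroussi, Nourine, Radjef and Vilmin showed that the preferred extensions of an
argumentation framework are in bijection with the naive sets of a second framework.
Each argument of the second framework stands for a set of original arguments, and a
naive set is decoded by taking a union. We study how large the second framework must
be, over all constructions decoded in this way.
First, we prove without any complexity assumption that some frameworks with $n$
arguments and maximum degree three require size $2^{\Omega(\sqrt n)}$, even if the
decoding need not be injective.
Next, we show that over a class of graphs closed under topological minors, bijections
of polynomial size exist if and only if treewidth is bounded. If
$\mathsf{P}\neq\mathsf{NP}$, these are also exactly the classes of this kind on which
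preferred extensions can be listed in output-polynomial time.
Finally, we prove that size $2^{o(n)}$ always suffices for a relaxed correspondence:
the unions are the admissible sets, so that the maximal unions are the preferred
extensions, and all but $2^{n^{o(1)}}$ unions arise from exactly one naive set. For
coherent frameworks, the unions can be made to be exactly the preferred extensions.
\end{abstract}

\section{Introduction}
\label{sec:introduction}

An argumentation framework \cite{Dun95} is a directed graph whose vertices are
arguments and whose arcs are attacks. Its naive sets are the maximal sets with no
internal attack. Its preferred extensions are the maximal sets that have no internal
attack and answer every attack from outside. The two notions behave very differently.
Naive sets can be listed with polynomial delay and space \cite{TIAS77}, whereas
preferred extensions cannot be listed in output-polynomial time unless
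$\mathsf{P}=\mathsf{NP}$ \cite{DT96,KPW17}.

One would therefore like to express the preferred extensions of a framework $F$ by the
naive sets of another framework $G$. Equality of the two families is not always
achievable \cite{DDLW15}. Elaroussi, Nourine, Radjef and Vilmin \cite{ENRV22} showed
that a bijection always is. They take as arguments of $G$ the members of $\IRR(F)$,
the self-defending sets of $F$ that are not unions of smaller ones, and they send a
naive set of $G$ to the union of its members. This gives an efficient enumeration
algorithm whenever $\IRR(F)$ is small and can be computed efficiently. A large
$\IRR(F)$, however, does not mean that the approach fails.

\begin{example} \label{ex:intro}
Let $F$ have arguments $z$ and $a_i,b_i,h_i$ for $1\le i\le r$. The arguments $a_i$
and $b_i$ attack each other and $h_i$, and $h_i$ attacks $z$. A preferred extension
consists of $z$ and one argument from each pair $\{a_i,b_i\}$. All $2^r$ of these sets
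belong to $\IRR(F)$. Yet they are the naive sets of a framework with $2r+1$ arguments,
obtained by deleting the $h_i$.
\end{example}

The reach of the approach thus depends on the size of the \emph{smallest} suitable
$G$. In this paper, we allow any framework $G$ whose arguments are labelled with
arbitrary sets of arguments of $F$, and we decode a naive set as the union of its
labels. This includes all the bijections of \cite{ENRV22}. Our contributions are the
following.

\paragraph{1. An unconditional lower bound.} (Section \ref{sec:lower}).
There are frameworks with $n$ arguments and maximum degree three for which $G$ needs
$2^{\Omega(\sqrt n)}$ arguments. This holds even if we only ask that the maximal
unions be the preferred extensions. The preferred extensions of these frameworks are
easy to list and to recognize, so the obstruction is combinatorial rather than
computational.

\paragraph{2. Classes with bijections of polynomial size.} (Section
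\ref{sec:dichotomy}).
Consider the frameworks whose underlying graph lies in a class closed under
topological minors, for instance a minor-closed class. They admit bijections of
polynomial size if and only if the class has bounded treewidth, and the bijections can
then be computed in polynomial time. If $\mathsf{P}\ne\mathsf{NP}$, no other class of
this kind admits output-polynomial enumeration. Among these classes, bijections with
naive sets then account for every tractable case.

\paragraph{3. A subexponential construction for all frameworks.} (Section
\ref{sec:upper}).
For every framework with $n$ arguments, there is a labelled framework with
$2^{O(n/(\log n)^{1/4})}$ arguments whose maximal unions are the preferred extensions.
If the preferred extensions are all stable, every union can be made a preferred
extension. In both cases, all but $2^{n^{o(1)}}$ preferred extensions come from exactly
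one naive set. In contrast, $\IRR(F)$ can have $2^{\Omega(n)}$ members, and most
antichains on $n$ elements need size $2^{\Omega(n)}$. This is an existence result. It
falls short of a bijection and does not give an enumeration algorithm.

\medskip

We know of no earlier superpolynomial unconditional lower bound, and of no general
subexponential upper bound, for this problem. Dunne \cite{Dun02} gave
complexity-theoretic evidence against concise encodings of preferred extensions. Babin
\cite{Bab26} recently proved that the irreducible closed sets of a general
implicational system cannot be listed in output-polynomial time unless
$\mathsf{P}=\mathsf{NP}$. That result bears on the time needed to compute irreducible
sets, and leaves other choices of $G$ open. Frameworks with singleton labels are the
claim-augmented frameworks, whose expressiveness is studied in \cite{DRW23}, and our
lower bound applies to both their inherited and their claim-level naive semantics.

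The hard instances are built from error-correcting codes. Codes are known to be hard
to generate by shallow or local maps \cite{LV12}, \cite[Proposition~4.1]{FLRS23}. Those
proofs perturb the input bits of the map. A general family of naive sets has no such
bits, and we use a hitting set argument instead. The upper bound combines
sparsification of formulas with tools from verifiable secret sharing and probabilistic
proofs, which we credit where they are used.

\section{Background} \label{sec:background}

All frameworks and graphs are finite. We write $[n]=\{1,\dots,n\}$, and $\log$ is the
binary logarithm.

\paragraph{Argumentation frameworks.}
Let $F=\langle\A,\R\rangle$ be a framework, with $\R\subseteq\A\times\A$. For
$S\subseteq\A$, let $S^+$ be the set of arguments attacked by a member of $S$, and
$S^-$ the set of arguments attacking a member of $S$. The set $S$ is
\emph{conflict-free} if $S\cap S^+=\emptyset$, \emph{self-defending} if
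$S^-\subseteq S^+$, \emph{admissible} if it is both, and \emph{stable} if
$S^+=\A\setminus S$. Maximal conflict-free sets are \emph{naive}, and maximal
admissible sets are \emph{preferred}. We write $\ADM(F)$, $\STB(F)$, $\NAIV(F)$ and
$\PREF(F)$ for the corresponding families. Stable sets are preferred, and $F$ is
\emph{coherent} if the converse holds. Frameworks with no odd directed cycle are
coherent \cite{Dun95}. The \emph{underlying graph} of $F$ is the simple graph obtained
by forgetting directions and self-attacks. Degree, planarity and treewidth refer to
this graph.

\paragraph{Representations by naive sets.}
Deleting self-attacking arguments and making attacks symmetric does not change naive
sets. So we take the second framework $G$ to be a simple graph, and we call its
arguments \emph{nodes}. Two nodes are \emph{compatible} if they are equal or
non-adjacent. A \emph{labelled framework} over $\A$ is a pair $(G,\lambda)$, where
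$\lambda$ assigns a subset of $\A$ to each node. Its \emph{size} is the number of
nodes. The label of a set $I$ of nodes is $\lambda(I)=\bigcup_{v\in I}\lambda(v)$.

\begin{definition}
Let $\cS\subseteq 2^{\A}$, let $(G,\lambda)$ be a labelled framework over $\A$, and let
$\mathcal{L}=\{\lambda(I)\mid I\in\NAIV(G)\}$. We say that $(G,\lambda)$ is
\begin{itemize}\itemsep0em
\item a \emph{weak representation} of $\cS$ if $\mathcal L$ and $\cS$ have the same
maximal members;
\item an \emph{exact representation} of $\cS$ if $\mathcal L=\cS$;
\item a \emph{bijective representation} of $\cS$ if $I\mapsto\lambda(I)$ is a bijection
from $\NAIV(G)$ to $\cS$.
\end{itemize}
\end{definition}

Each condition implies the previous one. In these terms, \cite{ENRV22} gives a
bijective representation of $\PREF(F)$ of size $|\IRR(F)|$.

\paragraph{Certificate graphs.}
Our constructions share a common form. Let $X$ be a non-empty finite set, and let
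$(c_i)$ be a finite family of functions on $X$. A \emph{record} on a set $J$ of
indices is a tuple $(\gamma_i)_{i\in J}$. It is \emph{realized} by $x\in X$ if
$c_i(x)=\gamma_i$ for all $i\in J$. It is \emph{pairwise realizable} if, for all
$i,j\in J$, possibly equal, some $x\in X$ satisfies $c_i(x)=\gamma_i$ and
$c_j(x)=\gamma_j$.

The \emph{certificate graph} has as nodes the pairs $(i,\gamma)$ with $\gamma$ a value
of $c_i$. Two nodes are compatible when a single $x\in X$ realizes both. Its
conflict-free sets are exactly the pairwise realizable records. For each $x\in X$, the
set $I_x$ of all nodes $(i,c_i(x))$ is naive.

\section{An unconditional lower bound} \label{sec:lower}

In this section, we show that a small framework cannot represent many sets that are
far from each other. We then find such sets in the preferred extensions of a sparse
framework.

\begin{lemma} \label{lem:distance}
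Let $(G,\lambda)$ be a weak representation of $\cS\subseteq2^{\A}$ of size $N$. Let
$B\subseteq\A$, $\cT=\{S\cap B\mid S\in\cS\}$ and $\delta>0$. Suppose that the members
of $\cT$ are non-empty and that $|T\setminus T'|\ge\delta|T|$ for all distinct
$T,T'\in\cT$. Then
\[ \ln|\cT|\le(1+\delta^{-1}\ln N)\ln N. \]
\end{lemma}

\begin{proof}
Fix $T\in\cT$ and a naive set $I$ with $T\subseteq\lambda(I)$. For each $b\in T$,
choose $v_b\in I$ with $b\in\lambda(v_b)$. Call a node $u$ \emph{wrong} if
$\lambda(u)\cap B\nsubseteq T$.

Let $u$ be wrong. Together with the nodes $v_b$ compatible with it, $u$ forms a
conflict-free set. The label of this set is contained in some $S'\in\cS$, and
$T'=S'\cap B$ differs from $T$ because $u$ is wrong. For $b\in T\setminus T'$, the node
$v_b$ must be adjacent to $u$. Hence $u$ is adjacent to $v_b$ for at least $\delta|T|$
elements $b\in T$.

Let $r=\lfloor\delta^{-1}\ln N\rfloor+1$, and draw $b_1,\dots,b_r$ independently and
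uniformly from $T$. The expected number of wrong nodes compatible with all of
$v_{b_1},\dots,v_{b_r}$ is at most $Ne^{-\delta r}<1$. Fix a choice for which there is
none. Every $v_b$ is compatible with these $r$ nodes, so
\[ T=B\cap\bigcup\{\lambda(u)\mid u\text{ is compatible with each of }
v_{b_1},\dots,v_{b_r}\}. \]
Thus $T$ is determined by a sequence of $r$ nodes, and $|\cT|\le N^r$.
\end{proof}

By a \emph{circuit} we mean an acyclic digraph whose sources are inputs and whose
other vertices are $\NOR$ gates with one or two predecessors. A gate with one
predecessor is a negation. Every Boolean circuit of fan-in two can be put in this form
with a constant factor increase in size.

Given a circuit $C$, let $F_C$ be the framework whose attacks are the arcs of $C$,
with an additional argument $\bar x$ for each input $x$, such that $x$ and $\bar x$
attack each other. We call these two arguments \emph{literals}. An assignment $\xi$ of
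the inputs gives a truth value to every argument. Let $E_\xi$ be the set of true
arguments.

\begin{lemma} \label{lem:circuit}
If $S\in\ADM(F_C)$ and the literals in $S$ are true under $\xi$, then
$S\subseteq E_\xi$. Consequently, the preferred extensions of $F_C$ are the sets
$E_\xi$, and they are stable.
\end{lemma}

\begin{proof}
We show by induction along the circuit that members of $S$ are true and members of
$S^+$ are false. This holds for literals, since a literal is attacked only by its
opposite. A gate in $S$ has all its predecessors in $S^+$, so it is true. A gate in
$S^+$ has a predecessor in $S$, so it is false.

An admissible set contains no two opposite literals, so it lies in some $E_\xi$. Each
$E_\xi$ is stable, because an argument is false exactly when it has a true attacker.
\end{proof}

The next lemma is a standard normalization; see \cite{McC81} for planar crossovers.

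\begin{lemma} \label{lem:normal}
A circuit with $m$ vertices can be transformed in polynomial time, keeping its
vertices and the functions they compute, into a circuit of maximum degree three whose
inputs have at most one successor, and which has either
\begin{enumerate}[label=(\alph*)]\itemsep0em
\item $O(m)$ vertices, or
\item $O(m^2)$ vertices and a drawing without crossings in which all arcs go downward
and all inputs lie on the top line. A chosen gate with no successor can be kept as the
lowest vertex.
\end{enumerate}
\end{lemma}

\begin{proof}
For (a), attach a path of $2f$ negations to each vertex with $f\ge2$ successors, and
let its $j$-th outgoing arc leave from the $2j$-th negation instead.

For (b), first draw the inputs on the top line and the gates below them in topological
order, with straight arcs in general position. There are $O(m^2)$ crossings. The
equivalence $a\leftrightarrow b$ is computed by $g=\NOR(a,b)$ followed by
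$\NOR(\NOR(a,g),\NOR(g,b))$, and this circuit has a downward drawing without
crossings. At a crossing of two arcs carrying $a$ and $b$, use double negations to
copy $a$ and $b$ into a small disc around the crossing. Compute $c=(a\leftrightarrow b)$
in the middle, then $a\leftrightarrow c$ on the side of $a$ and $c\leftrightarrow b$ on
the side of $b$. These equal $b$ and $a$ respectively, so the crossing is removed.
Finally, apply the construction of (a), taking outgoing arcs from left to right.
\end{proof}

We can now prove the main result of this section.

\begin{theorem} \label{thm:lower}
For infinitely many $n$, there is a coherent framework $F$ with $n$ arguments and
maximum degree three such that every weak representation of $\PREF(F)$ has size
$2^{\Omega(\sqrt n)}$. If $F$ is also required to be planar, the same holds with the
bound $2^{\Omega(n^{1/4})}$.
\end{theorem}

\begin{proof}
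By a theorem of Spielman \cite{Spi96}, there is $\delta>0$ such that, for infinitely
many $k$, a circuit of size $O(k)$ computes a map $\{0,1\}^k\to\{0,1\}^\ell$ whose
values on distinct inputs differ in at least $\delta\ell$ positions. For each position,
add two gates computing the output bit and its negation. Let $B$ be the set of these
$2\ell$ gates. Apply Lemma \ref{lem:normal} to get a circuit $C$, and let $F=F_C$.

By Lemma \ref{lem:circuit}, $F$ is coherent and its preferred extensions are the sets
$E_\xi$. The $2^k$ sets $E_\xi\cap B$ have $\ell$ elements each and satisfy the
hypothesis of Lemma \ref{lem:distance}. So a weak representation of size $N$ satisfies
$\ln N=\Omega(\sqrt k)$. We have $n=O(k)$ in case (a) of Lemma \ref{lem:normal}. In
case (b), $F$ is planar and $n=O(k^2)$.
\end{proof}

\begin{remark} \label{rem:tight}
Distance alone cannot give more than a square root, even for bijective
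representations. Let the nodes be the non-zero vectors of $\mathbb F_2^{2r}$, adjacent
when they are not orthogonal for a fixed symplectic form. The naive sets are the
maximal totally isotropic subspaces with zero removed. There are
$\prod_{i=1}^r(2^i+1)=2^{\Theta(r^2)}$ of them. Each has $2^r-1$ nodes, and
$|I\setminus I'|\ge2^{r-1}$ when $I\neq I'$. Put each of $n$ elements in the label of
each node independently with probability $2^{-r}$. A given element lies in
$\lambda(I)\setminus\lambda(I')$ with probability at least $e^{-1}(1-e^{-1/2})>1/8$. If
$n$ is a large constant multiple of $r^2$, the Chernoff bound gives a labelling with
$|\lambda(I)\setminus\lambda(I')|\ge n/16$ for all $I\ne I'$. This is a bijective
representation of size $2^{O(\sqrt n)}$ of $2^{\Omega(n)}$ pairwise distant sets.
\end{remark}

\section{Classes with bijections of polynomial size} \label{sec:dichotomy}

In this section, we determine which graph classes closed under topological minors
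guarantee small bijections. We begin with the positive case. It includes the frameworks
of Example \ref{ex:intro}, which have treewidth two.

\begin{proposition} \label{prop:treewidth}
For frameworks $F$ of bounded treewidth, a bijective representation of $\PREF(F)$ can
be computed in polynomial time.
\end{proposition}

\begin{proof}
Being a preferred extension is expressible in monadic second-order logic, as exploited
in \cite{Dun07,DSW10}. We use the automata form of Courcelle's theorem \cite{CE12}.
From $F$ one computes in polynomial time a clique-width expression of bounded width.
This is a rooted tree over a fixed alphabet, with at most two children per vertex,
whose leaves are the $n$ arguments. A fixed deterministic bottom-up automaton accepts
this tree, with the leaves of $S$ marked, if and only if $S\in\PREF(F)$. We may assume
that the state at a leaf records its mark. Let $\rho_S$ be the run for $S$.

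At each vertex with two children, call \emph{light} a child with the fewest leaves
below it. For a leaf $a$, let $P(a)$ consist of $a$, the root, and the vertices at
which the path from the root to $a$ enters a light child. Then $|P(a)|\le\log n+2$. For
$S\in\PREF(F)$, let $c_a(S)$ be the restriction of $\rho_S$ to the vertices of $P(a)$
and their children. Let $G$ be the certificate graph of these functions. Label a node
$(a,\gamma)$ with $\{a\}$ if $\gamma$ marks $a$, and with $\emptyset$ otherwise. The
graph has $n^{O(1)}$ nodes. It can be computed in polynomial time, since dynamic
programming decides whether some accepting run has prescribed states at prescribed
vertices.

As $\lambda(I_S)=S$, it remains to show that every pairwise realizable record
$(\gamma_a)_{a\in J}$ with $J\neq\emptyset$ is realized. Let $M=\bigcup_{a\in J}P(a)$.
The $\gamma_a$ agree where they overlap, so they define an assignment $\sigma$ of
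states to the vertices of $M$ and their children. This assignment respects the
transition at each vertex of $M$ and is accepting at the root. Moreover, $M$ is closed
under lowest common ancestors. Indeed, if $u\in P(a)$ and $u'\in P(a')$ are
incomparable, one of the paths to $a$ and $a'$ enters the light child of their lowest
common ancestor.

Let $v$ be a child of a vertex $p\in M$, say $p\in P(a)$ with $a\in J$. If the subtree
at $v$ does not meet $M$, choose $S$ realizing $\gamma_a$ and copy $\rho_S$ on this
subtree. Otherwise the subtree has a unique highest vertex $p'$ of $M$, say
$p'\in P(a')$ with $a'\in J$. Choose $S$ realizing both $\gamma_a$ and $\gamma_{a'}$,
and copy $\rho_S$ on the subtree at $v$, except on the proper descendants of $p'$.

These regions partition the non-root vertices, and the copied states agree with
$\sigma$. A vertex outside $M$ lies in the same region as its children. Hence all
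transitions are respected, and we obtain an accepting run that extends $\sigma$. Its
marked leaves form a preferred extension realizing the record.
\end{proof}

For the converse, we need a planar version of the feedback construction of Dimopoulos
and Torres \cite{DT96}. Let $C(x,w)$ be a circuit as in Lemma \ref{lem:normal}(b), with
two lists of inputs $x$ and $w$, and with its output gate $o$ as lowest vertex. Draw
each negative literal on the top line next to its input. Let $\ell_1,\dots,\ell_r$ be
the literals of $w$ from left to right. Obtain $F_C^*$ from $F_C$ by adding a path of
attacks $o\to p_1\to\dots\to p_{2r}$, and self-attacking arguments $z_1,\dots,z_r$ with
attacks $p_{2j}\to z_j\to\ell_j$. The path can be drawn around the left of the circuit
and above its top line. So $F_C^*$ is planar and has maximum degree at most three.

\begin{lemma} \label{lem:feedback}
Let $\xi$ be an assignment of $x$. Then $C(\xi,\cdot)$ is unsatisfiable if and only if
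some preferred extension of $F_C^*$ contains the true literals of $\xi$ and omits $o$.
If the list $x$ is empty, then $C$ is unsatisfiable if and only if
$\PREF(F_C^*)=\{\emptyset\}$.
\end{lemma}

\begin{proof}
Let $S$ be admissible in $F_C^*$, and let $S_0$ be its part in $F_C$. Since $S$
contains no $z_j$, the set $S_0$ is admissible in $F_C$. Put $p_0=o$. By admissibility,
$\ell_j\in S$ implies $p_{2j}\in S$, and $p_i\in S$ implies $p_{i-2}\in S$ for $i\ge2$.
Also, $p_1\in S$ implies that $S_0$ attacks $o$.

Suppose that $C(\xi,\cdot)$ is unsatisfiable. The true literals of $\xi$ form an
admissible set, so they lie in a preferred extension. It omits $o$ by Lemma
\ref{lem:circuit}.

Suppose that $C(\xi,\omega)=1$. Then $E=E_{\xi,\omega}\cup\{p_2,p_4,\dots,p_{2r}\}$ is
stable. Let $S$ be an admissible set that contains the true literals of $\xi$ and omits
$o$. It contains no $p_{2j}$ and no $\ell_j$, so $S_0\subseteq E_{\xi,\omega}$ by Lemma
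\ref{lem:circuit}. Thus $S_0$ does not attack $o$, and $S=S_0\subsetneq E$. So $S$ is
not preferred.

Now let $x$ be empty. If $C$ is satisfiable, $E$ is a non-empty preferred extension.
Otherwise every admissible set $S$ omits $o$, and hence contains no literal. A first
gate of $S_0$ in topological order would be undefended. So $S_0$ is empty, and so is
$S$.
\end{proof}

A framework is \emph{over} a class of graphs if its underlying graph belongs to the
class.

\begin{theorem} \label{thm:dichotomy}
Let $\cC$ be a class of graphs closed under topological minors. The following are
equivalent.
\begin{enumerate}[label=(\roman*)]\itemsep0em
\item The class $\cC$ has bounded treewidth.
\item For $F$ over $\cC$, a bijective representation of $\PREF(F)$ can be computed in
polynomial time.
\item For $F$ over $\cC$, the family $\PREF(F)$ has a weak representation of polynomial
size.
\end{enumerate}
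If $\mathsf P\ne\mathsf{NP}$, they are also equivalent to the following.
\begin{enumerate}[label=(\roman*),start=4]
\item For $F$ over $\cC$, the family $\PREF(F)$ can be listed in time polynomial in the
size of the input and the output.
\end{enumerate}
If $\mathsf{coNP}\nsubseteq\mathsf{NP/poly}$, they are also equivalent to the
following.
\begin{enumerate}[label=(\roman*),start=5]
\item For $F$ over $\cC$, there are a framework $G$ and a Boolean circuit, both of
polynomial size, such that the circuit maps $\NAIV(G)$ onto $\PREF(F)$.
\end{enumerate}
\end{theorem}

\begin{proof}
Proposition \ref{prop:treewidth} shows that (i) implies (ii). Condition (ii) implies
(iii) and (v) directly, and it implies (iv), with polynomial delay and space, by
\cite{TIAS77}.

Suppose that (i) fails. Graphs excluding a fixed planar minor have bounded treewidth
\cite{RS86}, and a minor of maximum degree at most three is a topological minor. Hence
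$\cC$ contains every planar graph of maximum degree at most three. So (iii) fails by
Theorem \ref{thm:lower}, and all the frameworks $F_C^*$ are over $\cC$.

Assume (iv). Running the algorithm for the time it is allowed on instances with one
solution decides whether $\PREF(F_C^*)=\{\emptyset\}$. By Lemma \ref{lem:feedback},
this decides circuit satisfiability, so $\mathsf P=\mathsf{NP}$.

Assume (v). For each input length, take a circuit $C(x,w)$ of polynomial size that
tests whether $w$ satisfies the formula encoded by $x$. Take as advice the framework
$G$ and the decoding circuit given by (v) for $F_C^*$. By Lemma \ref{lem:feedback}, a
formula $\xi$ is unsatisfiable if and only if some naive set of $G$ decodes to a set
that contains the true literals of $\xi$ and omits $o$. Such a naive set can be guessed
and checked in polynomial time, so $\mathsf{coNP}\subseteq\mathsf{NP/poly}$.
\end{proof}

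\section{A subexponential construction for all frameworks} \label{sec:upper}

There are at most $2^{N^2+Nn}$ labelled frameworks of size $N$ over $n$ elements, and
at least $2^{\binom{n}{\lfloor n/2\rfloor}}$ antichains. So most antichains have only
weak representations of size $2^{n/2-o(n)}$ or more. In this section, we show that
families of preferred extensions always do better.

We work with formulas in conjunctive normal form (CNF), and identify an assignment
with its set of true literals. Unless stated otherwise, a clause is a set of literals
on distinct variables. The \emph{width} of a formula is the largest size of a clause,
and its \emph{length} is the sum of these sizes.

\begin{theorem} \label{thm:upper}
Let $\Phi$ be a satisfiable CNF formula on $n$ variables in which at most $n$ clauses
have more than two literals. The set of models of $\Phi$ has an exact representation
of size $2^{O(n/(\log n)^{1/4})}$ in which all but $2^{n^{o(1)}}$ models are the label
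of exactly one naive set.
\end{theorem}

Most nodes will carry one literal and a certificate of $o(n)$ bits. We must ensure
that pairwise compatible nodes never carry literals that are jointly impossible. For a
few nodes, this will follow from sparsification. For more nodes, the certificates will
be shares from which a model can be reconstructed and checked. Additional nodes will
complete the conflict-free sets that are too small.

Throughout the section, $n$ is sufficiently large and
\[ k=\lceil(\log n)^{0.3}\rceil,\qquad t=\lceil(\log n)^{0.9}\rceil. \]
We first partition the models twice. The first partition makes the formula sparse, and
uses Schuler's width reduction \cite{Sch05}.

\begin{lemma} \label{lem:first}
The models of $\Phi$ can be partitioned into $2^{O(n\log k/k)}$ sets. Each is the set
of models of a CNF formula of width at most $k$ and length $O(nk)$, in which every
variable occurs at most $k^2$ times.
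\end{lemma}

\begin{proof}
We ask questions about an unknown model, and fix variables along the way. First, go
through the variables. Suppose that the current one is unfixed, and that one of its
literals $\ell$ shares binary clauses of $\Phi$ with at least $k$ other unfixed
variables. Ask whether $\ell$ is true, and fix its variable. If the answer is no, the
values of these other variables are forced, and we fix them too.

Next, go through the clauses with more than two literals. If the current one is not yet
satisfied and has more than $k$ unfixed literals, ask whether one of the first $k$ is
true. If so, replace the clause by these $k$ literals. If not, fix them all to false.

There are at most $2n$ questions and at most $n/k$ negative answers, hence
$2^{O(n\log k/k)}$ outcomes. For each outcome reached by a model, substitute the fixed
values and remove repeated clauses. Each unfixed variable shares fewer than $4k$ binary
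clauses of $\Phi$ with unfixed variables. Apart from these, there remain at most $2n$
unit clauses and at most $n$ clauses of size at most $k$. The length is therefore
$O(nk)$, and $O(n/k)$ variables occur more than $k^2$ times. Split according to the
values of these variables and substitute again. Finally, add a unit clause for each
fixed variable and discard the empty parts.
\end{proof}

The second partition makes all short \emph{consequences} of the formula sparse. It is
the sparsification lemma of Impagliazzo, Paturi and Zane \cite{IPZ01}, with the sharper
counting of \cite{CIP06}, applied to these consequences. We give the proof because we
need growing width and disjoint parts.

\begin{lemma} \label{lem:second}
Every non-empty $X\subseteq\{0,1\}^n$ can be partitioned into $2^{O(n/\log n)}$ sets of
the form $Y=\{x\in X\mid x\models\Psi\}$, where $\Psi$ is a CNF formula of width at
most $t$ such that
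\begin{itemize}\itemsep0em
\item every variable occurs in at most $D=2^{O(t\log\log n)}$ clauses of $\Psi$;
\item every clause of size at most $t$ that holds throughout $X$ contains a clause of
$\Psi$.
\end{itemize}
\end{lemma}

\begin{proof}
Let $\mu=\lceil(\log n)^3\rceil$, $W=\mu+2t$, $\theta_0=1$, and $\theta_p=W^{2p-1}$ for
$p\ge1$. We maintain an antichain of clauses, starting with the minimal clauses of size
at most $t$ that hold throughout $X$. For $1\le p<j\le t$, a \emph{flower of type
$(j,p)$} consists of $\theta_p$ current clauses of size $j$ and a common subset of
$j-p$ literals, its \emph{heart}. Removing the heart from these clauses gives its
\emph{petals}.

As long as there is a flower, choose one of lexicographically smallest type, and ask
whether the unknown $x\in X$ satisfies its heart. Add the heart if so, and add all the
petals if not. Then remove non-minimal clauses. An added clause is a proper subset of a
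current clause, so no clause is added twice and the process stops.

For each outcome reached by a member of $X$, let $\Psi$ consist of the final clauses,
together with unit clauses falsifying the hearts that received a negative answer. The
members of $X$ leading to this outcome are exactly those satisfying $\Psi$. The second
property holds by construction. Since no flower remains, a literal lies in at most
$\theta_{j-1}$ final clauses of size $j$, which gives the first property.

To count outcomes, we use the following claim. Once a clause of size $j$ has been
added, every set $L$ of $i$ literals, with $1\le i<j$, lies in at most $2\theta_{j-i}$
current clauses of size $j$. It suffices to check this after a step that adds clauses
of size $j$. Such a step uses a flower of type $(j',p')$ with $j'>j$. By minimality,
fewer than $\theta_{j-i}$ old clauses of size $j$ contain $L$. The step adds either one
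heart, or petals with $p'=j$. In the latter case, fewer than $\theta_{j-i}$ petals
contain $L$, as otherwise there would be a flower of type $(j',j-i)$. The claim
follows.

Let $a_j$ be the number of clauses of size $j$ added during one execution. Each of them
survives to the end or is removed by a smaller added clause. Hence
\[ a_j\le2n\theta_{j-1}+2\sum_{i=1}^{j-1}\theta_{j-i}\,a_i. \]
By induction, $a_j\le(2n/\mu)\,W^{2j-2}(\mu+2t)=2n\theta_j/\mu$. In particular, there
are at most $n^2$ questions. A negative answer adds $\theta_p$ clauses of some size $p$,
so there are at most $2nt/\mu$ negative answers. The number of outcomes is at most
$(n^2+1)^{2nt/\mu}=2^{O(n/\log n)}$.
\end{proof}

We move to the certificates. Let $K$ be a finite field, and let $P(z,w)$ be a vector of
polynomials over $K$. The \emph{share} of $P$ at $\alpha\in K$ is the pair
$(P(\alpha,\cdot),P(\cdot,\alpha))$. The following fact underlies verifiable secret
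sharing \cite{BGW88}.

\begin{lemma} \label{lem:share}
Consider the share functions on vectors of polynomials of a fixed length and of degree
less than $d$ in each variable. Every pairwise realizable record on a set
$Z\subseteq K$ with $|Z|\ge d$ is realized.
\end{lemma}

\begin{proof}
Let $(f_\alpha,g_\alpha)_{\alpha\in Z}$ be the record. Then
$f_\alpha(\beta)=g_\beta(\alpha)$ for all $\alpha,\beta\in Z$. Interpolate $P$ so that
$P(\alpha,\cdot)=f_\alpha$ for $d$ chosen points $\alpha\in Z$. Each $g_\beta$ agrees
with $P(\cdot,\beta)$ at these points, so the two are equal. Then each $f_\alpha$
agrees with $P(\alpha,\cdot)$ on $Z$, so these are equal as well.
\end{proof}

We use shares to check polynomial equations, by dividing by a vanishing polynomial as
in \cite{BS08}. Fix $H\subseteq K$ of size $h$. For $a\in H$, let $L_a$ be the
polynomial of degree less than $h$ that is $1$ at $a$ and $0$ on $H\setminus\{a\}$, and
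let $g_a\colon K^s\to K^b$ be a polynomial map of degree at most $\kappa$. A
\emph{curve} is a vector $V\in K[z]^s$ of degree less than $h$. It is \emph{valid} if
$g_a(V(a))=0$ for every $a\in H$.

\begin{lemma} \label{lem:quotient}
There are functions $\pi_\alpha$ on valid curves, for $\alpha\in K$, whose values
consist of $O(b+(\kappa+1)h)$ field elements and which have the following property. Let
$V$ be any curve and let $Z\subseteq K$ with $|Z|\ge(\kappa+2)h$. Suppose that the
record $(V(\alpha),\gamma_\alpha)_{\alpha\in Z}$ is pairwise realizable for the
functions $U\mapsto(U(\alpha),\pi_\alpha(U))$ on valid curves. Then $V$ is valid, and
$\gamma_\alpha=\pi_\alpha(V)$ for all $\alpha\in Z$.
\end{lemma}

\begin{proof}
Let $d=(\kappa+1)h$, and add zero coordinates to the $g_a$ so that $d$ divides $b$. Put
\[ \Delta(z)=\prod_{a\in H}(z-a),\qquad \Gamma_V(z)=\sum_{a\in H}L_a(z)\,g_a(V(z)). \]
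The vector $\Gamma_V$ has degree less than $d$, and $\Gamma_V(\alpha)$ depends only on
$\alpha$ and $V(\alpha)$. The curve $V$ is valid if and only if $\Gamma_V=\Delta Q_V$
for a vector of polynomials $Q_V$. For a vector $Q\in K[z]^b$ of degree less than $d$,
split its coordinates into groups of $d$, and read each group as the coefficients of
$1,w,\dots,w^{d-1}$. This is a bijection $Q\mapsto\widehat Q$ onto the vectors of $b/d$
polynomials of degree less than $d$ in each variable. Let $\pi_\alpha(V)$ be the share
of $\widehat{Q_V}$ at $\alpha$. It determines $Q_V(\alpha)$.

Consider a record as in the statement. By Lemma \ref{lem:share}, the $\gamma_\alpha$
are the shares of some $\widehat Q$. Each entry is realized by a valid curve, so
$\Gamma_V(\alpha)=\Delta(\alpha)Q(\alpha)$ for every $\alpha\in Z$. Both $\Gamma_V$ and
$\Delta Q$ have degree less than $d+h\le|Z|$, so they are equal. Hence $V$ is valid and
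$Q=Q_V$.
\end{proof}

The next lemma is the core of the construction. It gives short certificates such that
any $t$ pairwise compatible ones come from a single model. The certificates may also
reveal prescribed linear information about that model.

\begin{lemma} \label{lem:threshold}
Let $X$ be a part given by Lemma \ref{lem:first}. There is a field $K$ of size
$(\log n)^{O(1)}$ with the following property. For any linear maps
$\Lambda_1,\dots,\Lambda_n\colon K^n\to K^r$, there are functions $c_1,\dots,c_n$ on
$X$ such that
\begin{itemize}\itemsep0em
\item $c_i(x)$ has $O(n/(\log n)^{1/4})+r(\log n)^{O(1)}$ bits and determines
$\Lambda_i(x)$;
\item every pairwise realizable record on at least $t$ indices is realized by a member
of $X$.
\end{itemize}
\end{lemma}

\begin{proof}
\emph{Evaluation points.} We use the design of Nisan and Wigderson \cite{NW94}. Let $q$
be a power of two with $2t\log n\le q<4t\log n$. Let $K$ have $q^2$ elements, and
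identify it as a set with $\mathbb F_q^2$. Let $Z_1,\dots,Z_n\subseteq K$ be the graphs
of $n$ distinct polynomials over $\mathbb F_q$ of degree at most $\log n$. They have $q$
points each, and two of them share at most $\log n$ points. So any $t$ of them cover at
least $tq/2$ points. Fix $H\subseteq K$ of size $h=\lfloor tq/(2k+4)\rfloor$.

\emph{Arranging the formula.} Take the formula defining $X$, and add the tautology
$x_j\vee\neg x_j$ for each variable. Its length $m$ satisfies $n\le m=O(nk)$. The
\emph{equation} of a clause states that a product is zero. This product has a factor
$1-u$ for each positive occurrence and a factor $u$ for each negative occurrence, where
$u$ is the value of the variable. The tautologies force values in $\{0,1\}$, so the set
of solutions in $K^n$ is $X$.

Assign a row in $H$ to each variable and a column in $H$ to each clause, independently
and uniformly. An occurrence then falls in a cell of $H\times H$. The number of
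occurrences in a given cell has mean $m/h^2$. Its variance is $O(mk^2)$, since an
occurrence shares its variable or its clause with $O(k^2)$ others. By Chebyshev's
inequality, it exceeds $2m/h^2$ with probability $O(k^2h^4/m)$, which is less than
$h^{-2}$. So we can fix an assignment in which every cell has at most
$e=\lfloor2m/h^2\rfloor$ occurrences. Give each cell $e$ slots, and place its
occurrences in distinct slots.

For $x\in K^n$, let $P_x\in K[z,w]^e$ have degree less than $h$ in each variable, and
be such that $P_x(a,a')$ lists the values of the variables in the slots of cell
$(a,a')$, with zero in unused slots. For any $P\in K[z,w]^e$ with these degree bounds,
define two curves
\[ V_P(z)=(P(z,a'))_{a'\in H},\qquad V'_P(z)=(P(a,z))_{a\in H}. \]
Call $V_P$ valid if, in each row, unused slots are zero and slots of the same variable
are equal. Call $V'_P$ valid if, in each column, the slots satisfy the equations of the
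clauses. Each row or column has at most $he$ equations, of degree at most $k$. Both
curves are valid if and only if $P=P_x$ for some $x\in X$. Let $\pi_\alpha$ and
$\pi'_\alpha$ be given by Lemma \ref{lem:quotient} for these two notions of validity,
with $\kappa=k$.

\emph{Linear forms.} Here we adapt a device of Aaronson and Wigderson \cite{AW09}.
Every variable has a slot, so a linear form $\varphi$ on $K^n$ can be written
$\varphi(x)=\sum_{a\in H}u_a\cdot V_{P_x}(a)$ for fixed vectors $u_a$. Put
\[ R_{\varphi,x}(z)=\sum_{a\in H}L_a(z)\,\bigl(u_a\cdot V_{P_x}(z)\bigr). \]
This polynomial has degree less than $2h$, and its sum over $H$ is $\varphi(x)$. Its
value at $\alpha$ is determined by the share of $P_x$ at $\alpha$.

\emph{Certificates.} Let $c_i(x)$ consist of
\begin{itemize}\itemsep0em
\item the share of $P_x$ at $\alpha$ and the values $\pi_\alpha(V_{P_x})$ and
$\pi'_\alpha(V'_{P_x})$, for each $\alpha\in Z_i$;
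\item the polynomial $R_{\varphi,x}$, for each coordinate $\varphi$ of $\Lambda_i$.
\end{itemize}
It determines $\Lambda_i(x)$. It has $O(qhe+qkh+rh)$ field elements of $O(\log\log n)$
bits each. Since $q$, $k$ and $h$ are polylogarithmic and
\[ qhe=O(qm/h)=O(nk^2/t)=O(n/(\log n)^{0.3}), \]
the size bound follows.

Consider a pairwise realizable record $(\gamma_i)_{i\in J}$ with $|J|\ge t$. The set
$Z=\bigcup_{i\in J}Z_i$ has at least $(k+2)h$ points. Entries holding the same point
give it the same data, and the data at any two points come from a common member of $X$.
By Lemma \ref{lem:share}, all the shares in the first position are those of a single
$P$. The share at $\alpha$ determines $V_P(\alpha)$ and $V'_P(\alpha)$, so Lemma
\ref{lem:quotient} applies to both curves. Hence $P=P_x$ for some $x\in X$, and the
recorded values of $\pi_\alpha$ and $\pi'_\alpha$ are those of $x$.

Finally, let $R$ be the polynomial recorded in $\gamma_i$ for a form $\varphi$. Let
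$\alpha\in Z_j$ with $j\in J$, and take $y\in X$ realizing $\gamma_i$ and $\gamma_j$.
Then $P_y$ and $P_x$ have the same share at $\alpha$, so
$R(\alpha)=R_{\varphi,y}(\alpha)=R_{\varphi,x}(\alpha)$. As $|Z|\ge2h$, we get
$R=R_{\varphi,x}$. Thus $x$ realizes the record.
\end{proof}

We now use the linear maps for two purposes. They reveal the neighbourhood of a
variable in $\Psi$, which handles records on fewer than $t$ indices. They also allow
large records to check $\Psi$ itself, which is too long to be added to the formula of
Lemma \ref{lem:threshold}. Put
\[ h'=2^{\lceil(\log n)^{0.95}\rceil},\qquad t'=(t+2)h'=n^{o(1)}. \]

\begin{lemma} \label{lem:certificates}
Let $X$ be a part given by Lemma \ref{lem:first}, and let $Y\subseteq X$ be a part
given by Lemma \ref{lem:second}. There are functions $c'_1,\dots,c'_n$ on $Y$ such that
$c'_i(x)$ has $O(n/(\log n)^{1/4})$ bits and determines $x_i$, and such that for every
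pairwise realizable record on a set $J$:
\begin{enumerate}[label=(\alph*)]\itemsep0em
\item the values it gives to the variables $x_i$, $i\in J$, extend to a member of $X$;
\item if $|J|\ge t'$, it is realized by a member of $Y$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $\Psi$ be the formula of $Y$, and let $K$ be the field of Lemma
\ref{lem:threshold}. Let $K'$ be an extension of $K$ of degree $\lceil\log n\rceil$.
Choose distinct $\beta_1,\dots,\beta_n\in K'$ and a set $H'\subseteq K'$ of size $h'$.
Distribute the clauses of $\Psi$ among the points of $H'$, with at most
$b=\lceil nD/h'\rceil$ clauses per point. For $x\in K^n$, let $U_x\in K'[z]^{tb}$ be the
curve of degree less than $h'$ whose value at $a\in H'$ lists the values of the
variables in the clauses given to $a$, padded with zeros. Define validity by the
equations of these clauses, which have degree at most $t$. For $x\in\{0,1\}^n$, the
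curve $U_x$ is valid if and only if $x\models\Psi$. Let $\pi_\beta$ be the functions of
Lemma \ref{lem:quotient} for $K'$, $H'$ and $\kappa=t$.

Let $\Lambda_i(x)$ consist of $x_i$, of all the variables sharing a clause of $\Psi$
with $x_i$, and of $U_x(\beta_i)$. This map is $K$-linear. It has at most
$r=1+tD+tb\lceil\log n\rceil$ coordinates over $K$. As $\log D=o((\log n)^{0.95})$, we
have $r\le n/(\log n)^{\omega(1)}$. Take the functions $c_i$ of Lemma
\ref{lem:threshold} for these maps, and for $x\in Y$ put
\[ c'_i(x)=\bigl(c_i(x),\,\pi_{\beta_i}(U_x)\bigr). \]
The second component has $O(b+th')$ elements of $K'$, so the size bound holds.

We prove (a). If $|J|\ge t$, it follows from Lemma \ref{lem:threshold}. Let $|J|<t$,
and suppose that the recorded values do not extend to a member of $X$. The clause on
the variables $x_i$, $i\in J$, that forbids these values holds throughout $X$. So it
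contains a clause $\psi$ of $\Psi$. Choose a variable $x_i$ of $\psi$. The entry at $i$
gives values to all the variables of $\psi$. By pairwise realizability, these are the
values given by their own entries, so they falsify $\psi$. But the entry at $i$ is
realized by a member of $Y$, which satisfies $\psi$, a contradiction.

We prove (b). By Lemma \ref{lem:threshold}, the first components are realized by some
$x\in X$. In particular, the curve value that the record gives at $\beta_i$ is
$U_x(\beta_i)$ for every $i\in J$. Since $|J|\ge(t+2)h'$, Lemma \ref{lem:quotient} shows
that $U_x$ is valid and that the second components are the $\pi_{\beta_i}(U_x)$. Hence
$x\in Y$, and $x$ realizes the record.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:upper}]
Lemmas \ref{lem:first} and \ref{lem:second} partition the models of $\Phi$ into
$2^{O(n/(\log n)^{1/4})}$ parts $Y$. For each part, take the certificate graph of the
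functions of Lemma \ref{lem:certificates}. Label each node $(i,\gamma)$ with the
literal on $x_i$ that $\gamma$ determines. Take the disjoint union of these graphs, and
make nodes from different parts adjacent.

For each assignment of fewer than $t'$ variables that extends to a model of $\Phi$,
choose one such model. Let $\mathcal E$ be the set of chosen models. Then
$1\le|\mathcal E|\le(2n+1)^{t'}=2^{n^{o(1)}}$. For each $y\in\mathcal E$, add a node
$v_y$ labelled with all the true literals of $y$. Make it adjacent to every node whose
label contains a literal false in $y$. The resulting labelled framework has the
required size.

Let $I$ be a naive set. If $I$ contains some $v_y$, then $\lambda(I)=y$. Otherwise $I$
is a pairwise realizable record for a single part $Y$. By Lemma
\ref{lem:certificates}(a), its literals extend to a model of $\Phi$. If $|I|<t'$, some
$v_y$ could therefore be added to $I$, contrary to maximality. So $|I|\ge t'$, and by
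Lemma \ref{lem:certificates}(b) and maximality, $I=I_x$ for some $x\in Y$. Its label is
$x$.

Conversely, each $y\in\mathcal E$ is the label of any naive set containing $v_y$. Let
$x\notin\mathcal E$ be a model. It belongs to exactly one part. The corresponding set
$I_x$ is naive in the whole graph, since every $v_y$ is adjacent to one of its nodes.
By the previous paragraph, no other naive set has label $x$.
\end{proof}

We return to argumentation.

\begin{corollary} \label{cor:upper}
For every framework $F$ with $n$ arguments, $\ADM(F)$ has an exact representation of
size $2^{O(n/(\log n)^{1/4})}$. In particular, $\PREF(F)$ has a weak representation of
this size. If $F$ is coherent, $\PREF(F)$ has an exact representation of this size. In
each case, all but $2^{n^{o(1)}}$ members of the family are the label of exactly one
naive set.
\end{corollary}

\begin{proof}
For each argument $a$, use a variable $x_a$ for $a\in S$ and a variable $y_a$ for
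$a\in S^+$. For each attack $(a,b)$, take the clauses $\neg x_a\vee\neg x_b$,
$\neg x_a\vee y_b$ and $\neg x_b\vee y_a$. For each argument $b$, take the clause
$\neg y_b\vee\bigvee_{(a,b)\in\R}x_a$. The models are in bijection with the admissible
sets, and at most $n$ clauses have more than two literals. Apply Theorem
\ref{thm:upper}, and replace each label by the set of arguments $a$ whose positive
literal $x_a$ it contains.

If $F$ is coherent, then $\PREF(F)=\STB(F)$. Proceed in the same way with the clauses
$\neg x_a\vee\neg x_b$ for $(a,b)\in\R$ and $x_b\vee\bigvee_{(a,b)\in\R}x_a$ for
$b\in\A$, whose models are the stable sets.
\end{proof}

\section{Conclusion and further works}

We studied how small a framework can be if unions over its naive sets are to give the
preferred extensions of another one. Polynomial size is impossible in general. Among
classes closed under topological minors, it is possible exactly under bounded
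treewidth. For weak representations, the worst-case size for $n$ arguments lies between
$2^{\Omega(\sqrt n)}$, for infinitely many $n$, and $2^{O(n/(\log n)^{1/4})}$.

We have not closed this gap. By Remark \ref{rem:tight}, a better lower bound must use
more than the number of extensions and the distances between them. In the upper bound,
the limiting step is Lemma \ref{lem:second}, which is useful only for clauses of less
than logarithmic size.

The exceptional extensions of Corollary \ref{cor:upper} are few, but each may come from
a great many naive sets. This is why the construction does not bound the delay of an
enumeration, and it leads to the following question.

\paragraph{Open problem.} Do the preferred extensions of every coherent framework with
$n$ arguments have a bijective representation of size $2^{o(n)}$?

\end{document}
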